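\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mT}{\widehat{\mathcal{T}}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Miss}{\mathrm{Miss}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Minimax Local Two-Sample Tests under the Local Null\\[.3em] via Black-Box Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A local two-sample test reports where two distributions differ. Any regression method can propose such a map, but permutation calibration protects it only when the distributions agree everywhere. We construct a test that takes an arbitrary regression estimate and controls the false discovery proportion under the local null hypotheses. It assumes only that the regression function lies in a given H\"older class, and places no condition on the marginal distribution. We then determine the minimum separation for this problem up to constants, logarithmic factors included, for every smoothness $s$, ambient dimension $D$, intrinsic dimension $d$ and regression error $\delta$. One test attains it without knowing $d$ or $\delta$. With an accurate regression, differences can be located that are polynomially smaller than the pointwise minimax rate. When $d\le 4s$, the separation is the regression error plus the classical rate of global testing, capped at the pointwise rate. When $d>4s$, a further term appears. It can exceed both the regression error and the classical global rate by a power of the sample size, and it depends on the ambient dimension even for low-dimensional data.
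\end{abstract}

\section{Introduction}

Let $P_0$ and $P_1$ be distributions on $[0,1]^D$ with densities $f_0$ and $f_1$ relative to a common measure. The local two-sample problem is to find the points at which $f_0$ and $f_1$ differ, together with the sign of the difference. \citet{kim} treat this as a regression problem. They attach a label $Y\in\{0,1\}$ to each observation $X$ and set $m(x)=\mP(Y=1|X=x)$ and $\pi_1=\mP(Y=1)$. Since $f_1-f_0$ has the sign of $m-\pi_1$, the hypotheses of interest are
\[
H_0(x):\ m(x)=\pi_1,\qquad x\in[0,1]^D .
\]
Their test compares a regression estimate $\hm(x)$ with the class proportion and is calibrated by permuting the labels. For Lipschitz $m$ and fixed $x$, they show that the smallest detectable value of $\{m(x)-\pi_1\}^2$ is of order $n^{-2/(2+D)}$, and that $D$ may be replaced by the intrinsic dimension.

The attraction of this approach is that $\hm$ can be a random forest or any other method that exploits structure in the data. Its error guarantee, however, holds under the global null $P_0=P_1$, when there is nothing to locate. \citet{kim} leave validity under the local null as an open problem. Behind it lies a basic question. Can the accuracy of a black-box regression be turned into valid local discoveries, and how much of that accuracy survives?

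We answer this question in the minimax sense. A test must control the proportion of false discoveries, measured by the marginal distribution $P_X$, for every $\hm$, every $P_X$ and every $m$ in a H\"older class of order $s$. It should find most points with $\{m(x)-\pi_1\}^2\ge\Delta$ whenever $\int(\hm-m)^2dP_X\le\delta$ and $P_X$ has dimension $d$. We prove that the smallest such $\Delta$ is of order
\begin{equation}\label{eq:rate}
r_n(\delta,d)=\min\Big\{\,n^{-\frac{2s}{2s+d}},\ \ \delta+n^{-\frac{4s}{4s+d}}+g_n(\delta,d)\Big\},
\end{equation}
where $g_n(\delta,d)=0$ if $d\le 4s$, and
\begin{equation}\label{eq:gap}
g_n(\delta,d)=\bigg\{\frac{(\delta+n^{-1/2})\log n}{\log(e+\sqrt n\,\delta)}\bigg\}^{\frac{2s}{2s+D}}\Big\{(n\log n)^{-\frac{2s}{d}}\Big\}^{\frac{D}{2s+D}}\qquad\text{if } d>4s .
\end{equation}
The first entry of the minimum is the pointwise rate. Any regression method that beats this rate yields a valid local test that beats it too. For $d\le4s$ the test inherits the full accuracy of the regression, down to the classical global testing rate $n^{-4s/(4s+d)}$. For $d>4s$ it cannot, and $g_n$ measures the loss.

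\subsection{Motivating Example}

To see why permutations are not enough, let $X$ be uniform on $[0,1]$. Let $m-\pi_1$ be negative on the first third of the interval, zero on the middle third and positive on the last third, and fit a line by least squares. The slope has a positive limit, while the permutation critical value tends to zero. Almost every point of the middle third is therefore rejected with probability tending to one.

Now consider a problem of the size of the galaxy morphology study in \citet{kim}, with $d=D=7$ and a Lipschitz regression function. Table~\ref{tab} evaluates \eqref{eq:rate}. If the populations differ through only two features and the regression method exploits this, then $\delta\asymp n^{-1/2}$ and the separation improves from $n^{-2/9}$ to $n^{-1/3}$. If there is no such structure, or the method fails to find it, the test remains valid and attains $n^{-2/9}$.

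\begin{table}[h]
\centering
\caption{Minimum separation for $s=1$ and $d=D=7$.}\label{tab}
\begin{tabular}{ll}
\toprule
Regression error & Order of the minimum separation\\
\midrule
$n^{-2/9}\le\delta$ & $n^{-2/9}$\\
$(n\log n)^{-2/7}\le\delta\le n^{-2/9}$ & $\delta$\\
$n^{-1/2}\le\delta\le(n\log n)^{-2/7}$ & $[\delta/\{n\log(e+\sqrt n\,\delta)\}]^{2/9}$\\
$\delta\le n^{-1/2}$ & $n^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Local two-sample tests based on kernels and nearest neighbors were developed by \citet{duong} and \citet{rohde}. \citet{reeve} select a set on which a H\"older regression function exceeds a threshold at every point, and obtain the minimax regret. These methods, like the local theory of \citet{kim}, require significant evidence in each neighborhood separately. We instead use the false discovery proportion of a set, as in \citet{perone}. \citet{armstrong} points out that averaged error criteria may allow more power in nonparametric problems.

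Our test rests on a confidence statement for the error of $\hm$. For regular designs, it is well understood that the size of such a statement is an estimation error plus a global testing rate. See \citet{robins} for $L_2$ balls, \citet{cai} for bands that may miss a small set, and \citet{ingster} and \citet{arias} for the testing rate. The terms $\delta+n^{-4s/(4s+d)}$ in \eqref{eq:rate} are of this origin. The closest idea is due to \citet{lee}, who estimate the error of a black-box regression from repeated covariate values and obtain optimal intervals for nearly uniform discrete marginals. To our knowledge, the term $g_n$ is new, as is a sharp rate for local testing with an arbitrary marginal and an arbitrary regression estimate. Describing a black box only through its error follows \citet{bkw}; see \citet{kania26} for inference with black-box predictions in a Gaussian model.

Several tools come from discrete distribution testing. Hiding light atoms among heavy ones is due to \citet{batu} and \citet{chan}, and $g_n(0,D)$ corresponds to their $k^{2/3}$ sample complexity on $k$ symbols. The dependence on $\delta$ is a form of tolerant testing \citep{canonne,kania25}. The logarithms come from the extrapolation of Poisson mixtures, as in \citet{valiant} and \citet{wu}, and our weights are a variant of the smoothed Good--Toulmin estimator of \citet{osw}. Collision statistics are combined across scales by \citet{doba}. These results do not address local hypotheses. Nor do they cover the main difficulty here, which is to use smoothness $s>1$ when most neighborhoods are empty, the design is degenerate, and $\hm$ is not smooth.

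\subsection{Overview of this paper}

Section~\ref{sec:framework} defines the error criteria and the test. Section~\ref{sec:upper} bounds its testing error in terms of the regression error, and Section~\ref{sec:lower} gives the matching lower bound. Sections~\ref{sec:dim} and~\ref{sec:examples} discuss intrinsic dimension and examples. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation.} We write $\rho=m-\hm$ and $\|\rho\|^2=\int\rho^2dP_X$, and $\|\cdot\|_2$ is the Euclidean norm. Side lengths are always of the form $2^{-j}$, $j\ge0$, and $\mQ(h)$ is the partition of $[0,1]^D$ into dyadic cubes of side $h$. Conditioning on a cube $Q$ means conditioning on $X\in Q$. Cubes of mass zero are omitted from sums, and empty averages are zero. The positive constants $c$ and $C$ may change from line to line. They depend on fixed parameters, but never on $n$, $\delta$, $\hm$ or the particular $(P_X,m)$. We write $a\asymp b$ if $cb\le a\le Cb$.

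\section{Framework}\label{sec:framework}

\subsection{Metrics}

Fix $s,L>0$ and let $s_0=\lceil s\rceil-1$. The class $\mathcal M_{s,L}$ consists of the functions $m:[0,1]^D\to[0,1]$ whose partial derivatives of order $s_0$ are H\"older continuous with exponent $s-s_0$ and constant $L$. On a cube of side $h$, such a function is within $Ch^s$ of a Taylor polynomial of degree $s_0$. For fixed $C_0\ge1$ and $0<d\le D$, let $\mathcal P_d$ be the set of marginals that give positive mass to at most $C_0h^{-d}$ cubes of $\mQ(h)$, for every $h$. Thus $\mathcal P_D$ contains every distribution on $[0,1]^D$.

We observe $n$ i.i.d.\ pairs $(X_i,Y_i)$ and are given a measurable function $\hm:[0,1]^D\to[0,1]$. Typically $\hm$ is fitted on a separate part of the data, so we treat it as fixed. A \emph{local test} uses the observations, $\hm$ and possibly external randomization to produce a map $\psi:[0,1]^D\to\{-1,0,1\}$. The values $1$ and $-1$ claim that $f_1(x)>f_0(x)$ and $f_1(x)<f_0(x)$, and $0$ makes no claim. With $0/0=0$, define
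\[
\FDP(\psi)=\frac{P_X\{\psi\ne0,\ \psi\cdot(m-\pi_1)\le0\}}{P_X\{\psi\neq0\}},\qquad
\Miss_\Delta(\psi)=P_X\{\psi=0,\ (m-\pi_1)^2\ge\Delta\}.
\]
Fix $\alpha,\beta,\gamma\in(0,1/2)$. A test is \emph{valid} if
\begin{equation}\label{eq:valid}
\mP\{\FDP(\psi)>\alpha\}\le\gamma\qquad\text{for all } P_X,\ \text{all } m\in\mathcal M_{s,L}\ \text{and all }\hm .
\end{equation}
It has \emph{power at separation $\Delta$} if
\begin{equation}\label{eq:power}
\mP\{\Miss_\Delta(\psi)>\beta\}\le\gamma\qquad\text{whenever } P_X\in\mathcal P_d,\ m\in\mathcal M_{s,L}\ \text{and }\|\hm-m\|^2\le\delta .
\end{equation}
The \emph{minimum separation} $\Delta_n^\star(\delta,d)$ is the infimum of the $\Delta$ for which some valid test satisfies \eqref{eq:power}.

\begin{remark}
In the application of \citet{kim}, the tests are evaluated at held-out points from the pooled sample. Suppose that the test points are drawn independently from $P_X$. Given $\psi$ and the indices of the rejected points, each rejection is false with probability $\FDP(\psi)$. A valid test therefore has directional false discovery rate at most $\alpha+\gamma$, for any number of test points.
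\end{remark}

\subsection{Test Statistics and Algorithms}\label{sec:algo}

The idea is to measure the error of $\hm$ through products of residuals at nearby observations. Let $\Phi(x)\in\mathbb R^p$ list $\hm(x)$ and all monomials in $x$ of degree at most $s_0$. Put $M=4p$ and $\nu=n/\{4(M+3)\}$. From the first $\lfloor n/2\rfloor$ observations, cut disjoint subsamples $\mD_0,\dots,\mD_{M+2}$ with independent Poisson$(\nu)$ sizes. For a cube $R$, let $N_R^i$ be the number of points of $\mD_i$ in $R$. Its mean is $\lambda_R=\nu P_X(R)$.

\paragraph{Weights.} Toss a fair coin for each observation and split $N_R^i=N'+N''$ into heads and tails. For $\ell\ge0$ define
\[
W_R^i(\ell)=1-I(N'=0)\,\mathsf L_{N''}(\ell),
\]
where $\mathsf L_N$ is the Laguerre polynomial of degree $N$. This weight is zero on empty cubes. We will see that its mean is of order $\min\{1,(1+\ell)\lambda_R\}$, so it imitates the indicator that $R$ is occupied in a sample $1+\ell$ times larger. The number of cubes occupied by such a sample is bounded using
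\[
\overline K(h,\ell)=2\sum_{R\in\mQ(h)}W_R^{M+2}(\ell)+2e^{\ell}\log^3n .
\]

\paragraph{Features.} For points $\xi=(\xi_1,\dots,\xi_M)$, which we call anchors, let
\[
G_\xi=\sum_{i=1}^M\Phi(\xi_i)\Phi(\xi_i)^\top,\qquad E_\xi=\{x:\Phi(x)\Phi(x)^\top\preceq G_\xi\}.
\]
For $x$ in a cube $R$, let $\chi_R(x)$ be $p^{-1/2}$ times the vector of monomials of degree at most $s_0$, in the coordinates that map $R$ to the unit cube. With $G^+$ denoting the pseudoinverse, set
\[
\phi_{\xi,R}(x)=2^{-1/2}\,I(x\in E_\xi)\,\big((G_\xi^+)^{1/2}\Phi(x),\ \chi_R(x)\big).
\]
On $E_\xi$, the vector $\Phi(x)$ lies in the range of $G_\xi$ and satisfies $\Phi(x)^\top G_\xi^+\Phi(x)\le1$. Hence $\|\phi_{\xi,R}\|_2\le1$.

\paragraph{The statistic.} A \emph{configuration} consists of side lengths $h_0\ge h_1$ and integers $J,\ell\ge0$. Write $h_2=2^{-J}h_1$. Let $w_0=1$ and $w_j=(J+1-j)^{-2}$ for $1\le j\le J$. For $Q\in\mQ(h_0)$, let $\mathcal R_j(Q)$ be the set of its subcubes of side $2^{-j}h_1$. Define
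\begin{align*}
Z_R(\xi)&=W_R^1(\ell)\,\bigg\langle\sum_{\mD_0:\,X\in R}\{Y-\hm(X)\}\phi_{\xi,R}(X),\ \frac1{N_R^1}\sum_{\mD_1:\,X\in R}\{Y-\hm(X)\}\phi_{\xi,R}(X)\bigg\rangle,\\
U_Q(\xi)&=\sum_{j=0}^Jw_j\sum_{R\in\mathcal R_j(Q)}Z_R(\xi).
\end{align*}
Let $\overline U_Q$ be the average of $U_Q(\xi)$ over all $\xi$ such that each $\xi_i$ is a point of $\mD_{i+1}$ in $Q$. Our statistic is
\begin{equation}\label{eq:stat}
\mT=\frac1\nu\sum_{Q\in\mQ(h_0)}\overline U_Q\prod_{i=2}^{M+1}W_Q^i(\ell).
\end{equation}
Algorithm~\ref{alg:radius} converts $\mT$ into an error radius, and Algorithm~\ref{alg:test} converts the radius into a test. The constants $c_\star$ and $C_\star$ are fixed in Theorem~\ref{thm:radius}.

\begin{algo}[Certified regression error]\label{alg:radius}\leavevmode
\begin{enumerate}
\item[(1)] Compute $\overline K(h,\ell)$ for side lengths $h\ge n^{-1/s}$ and integers $0\le\ell\le\ell_{\max}=\lfloor\frac12\log n\rfloor$. Call $h$ \emph{$\ell$-admissible} if $\overline K(h,\ell)\le c_\star n(1+\ell)$, and let $h(\ell)$ be the smallest such $h$.
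\item[(2)] Form the configuration with $J=\ell=0$ in which $h_0=h_1$ is the $0$-admissible minimizer of $h^{2s}+\overline K(h,0)^{1/2}/n$. Attach to it $\kappa=1$ and $\sigma=\overline K(h_0,0)^{1/2}/n$.
\item[(3)] If $D>4s$, add one configuration for each $\ell\le\ell_{\max}$, with
\[
h_0=h(\ell),\quad h_1=\min\{h(\ell),h(\ell_{\max})\},\quad \kappa=\frac{1+\ell_{\max}}{1+\ell},\quad \sigma=e^{M\ell}n^{-1/2},
\]
and with $J$ minimizing $(2^{-J}h_1)^{2s}+\kappa2^{JD}\sigma$.
\item[(4)] For each configuration put $\overline T=\max(\mT,0)+\sigma$, and record the pair $(\hm,t)$ with
\[
t^2=C_\star\big\{h_2^{2s}+\kappa2^{JD}\overline T+h_0^s(\kappa\overline T)^{1/2}\big\}.
\]
\item[(5)] Let $h$ minimize $h^{2s}+\overline K(h,0)/n$. On each cube of $\mQ(h)$, apply the predictor of \citet{forster} to $\mD_0$, with the monomials of degree at most $s_0$ as regressors. Call the result $\widetilde m$, and record $(\widetilde m,t)$ with $t^2=C_\star\{h^{2s}+\overline K(h,0)/n\}$.
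\item[(6)] Return the recorded pair $(m^\dagger,t^\dagger)$ with the smallest radius.
\end{enumerate}
\end{algo}

\begin{algo}[Local two-sample testing under the local null]\label{alg:test}\leavevmode
\begin{enumerate}
\item[(1)] Run Algorithm~\ref{alg:radius} with the constants for $\tau=\alpha\beta/4$. Let $\widehat\pi_1$ be the mean of the first $\lfloor n/2\rfloor$ labels.
\item[(2)] Set $\psi_0=\mathrm{sign}(m^\dagger-\widehat\pi_1)\,I(|m^\dagger-\widehat\pi_1|>2t^\dagger)$.
\item[(3)] Return $\psi=\psi_0$ if $\psi_0(X_i)\ne0$ for at least a fraction $\beta/2$ of the remaining observations. Otherwise return $\psi=0$.
\end{enumerate}
\end{algo}

If the Poisson sizes exceed the available data, or if there is no admissible side length for some $\ell$, the test returns $\psi=0$.

\subsection{Sampling Schemes}

The results are stated for i.i.d.\ sampling. Under separate sampling with $\pi_1=n_1/n$ bounded away from $0$ and $1$, one can draw $\lfloor n/2\rfloor$ independent Bernoulli$(\pi_1)$ labels and pair each with an unused point from the corresponding sample. This gives i.i.d.\ data outside an event of exponentially small probability, so the upper bound carries over. Our lower bound uses $\pi_1=1/2$. It carries over to $n_0=n_1$, because $2n$ i.i.d.\ pairs contain $n/2$ points of each class with probability tending to one.

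\section{Local Two-Sample Tests under the Local Null}

\subsection{Regression Error and Testing Error}\label{sec:upper}

The statistic \eqref{eq:stat} has three properties. Its mean is small when $\hm$ is accurate, it concentrates, and a small mean forces $\hm$ to be accurate at most points. Call a cube $R$ \emph{$\ell$-light} if $(1+\ell)\lambda_R<1$.

\begin{proposition}\label{prop}
Fix a configuration. For every $P_X$, $\hm$ and $m\in\mathcal M_{s,L}$, the following hold.
\begin{enumerate}
\item[(a)] $0\le\mE\mT\le C\|\rho\|^2$.
\item[(b)] $\Var(\mT)\le Cn^{-1}\mE\mT+Cn^{-2}e^{(M+1)\ell}\sum_{R\in\mQ(h_2)}\min(1,\lambda_R)$.
\item[(c)] Suppose that $J=0$ or $D>2s$. Let $\tau\in(0,1)$, $\ell'\ge\ell$ and $\kappa=(1+\ell')/(1+\ell)$. Suppose that the $\ell$-light cubes of $\mQ(h_0)$ and the $\ell'$-light cubes of $\mQ(h_1)$ each have total mass at most $\tau/4$. Then $P_X(|\rho|>t)\le\tau$ for every $t>0$ with
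\[
t^2\ge C\big\{h_2^{2s}+\kappa2^{JD}\mE\mT+h_0^s(\kappa\,\mE\mT)^{1/2}\big\}.
\]
\end{enumerate}
The constants depend only on $s,L,D$ and $\tau$.
\end{proposition}

Increasing $\ell$ enlarges the effective sample size by the factor $1+\ell$, at the cost of noise that is exponential in $\ell$. This noise is harmless as long as it stays below the regression error. That is the source of the factor $\log(e+\sqrt n\,\delta)$ in \eqref{eq:gap}.

\begin{theorem}\label{thm:radius}
Fix $\tau\in(0,1)$. There are $c_\star,C_\star$ and $N$, depending only on $s,L,D,\tau,\gamma$, with the following property. For $n\ge N$ and all $P_X$, $\hm$ and $m\in\mathcal M_{s,L}$, there is an event of probability at least $1-\gamma/2$ on which
\[
P_X\big(|m^\dagger-m|>t^\dagger\big)\le\tau .
\]
If in addition $P_X\in\mathcal P_d$, $\|\hm-m\|^2\le\delta\le1$ and $n\ge N'$, then $(t^\dagger)^2\le Cr_n(\delta,d)$ on the same event. Here $C$ and $N'$ depend also on $d$ and $C_0$.
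\end{theorem}

Thus $m^\dagger\pm t^\dagger$ is a confidence band for all but a fraction $\tau$ of the population, and its width adapts to the realized error of the black box. The guarantee for the test follows from this.

\begin{theorem}[Upper bound]\label{thm:upper}
For $n\ge N$, with $N$ depending only on $s,L,D,\alpha,\beta,\gamma$, the test in Algorithm~\ref{alg:test} has the following properties.
\begin{itemize}
\item Type I error: it is valid in the sense of \eqref{eq:valid}.
\item Type II error: for every $d\in(0,D]$ there are $C$ and $N'$ such that \eqref{eq:power} holds with $\Delta=Cr_n(\delta,d)$, for all $n\ge N'$ and all $\delta\in[0,1]$.
\end{itemize}
The test does not depend on $\delta$, $d$ or $C_0$.
\end{theorem}

\subsection{Minimax Optimality over the H\"older Class}\label{sec:lower}

No term in \eqref{eq:rate} can be improved, even by a test that knows $\delta$ and $d$.

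\begin{theorem}[Lower bound]\label{thm:lower}
For every $s,L>0$ and integers $1\le d\le D$, there are $c>0$ and $N$ such that $\Delta_n^\star(\delta,d)\ge c\,r_n(\delta,d)$ for all $n\ge N$ and $\delta\in[0,1]$. This remains true if a discovery counts as false only when $m(x)=\pi_1$. Together with Theorem~\ref{thm:upper}, this gives, for all large $n$,
\[
\Delta_n^\star(\delta,d)\asymp r_n(\delta,d)\qquad\text{uniformly in }\delta\in[0,1].
\]
\end{theorem}

The term $g_n$ can be understood as follows. Suppose that $\hm$ is wrong by about $\Delta^{1/2}$ on $k\gg n$ small cells. The mistake shows only in the roughly $n^2/k$ pairs of observations that share a cell, and their residual products add up to about $n^2\Delta/k$. A nearly correct $\hm$ can produce a sum of order $n\delta$ on better populated cells, where the noise is of order $\sqrt n$. The proof arranges for these two situations to have almost the same law.

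\begin{remark}
There is no conflict with the pointwise lower bound of \citet{kim}. A change of $m$ near one point is hard to detect, but it affects little mass. To violate \eqref{eq:valid}, $m$ must differ from $\hm$ in many neighborhoods at once, and the test can pool the evidence from all of them.
\end{remark}

\subsection{The Role of Intrinsic Dimension}\label{sec:dim}

Under the global null, \citet{kim} show that an unknown intrinsic dimension costs nothing in the rate. Under the local null the same is true when $d\le4s$, since \eqref{eq:rate} is then free of $D$. It fails when $d>4s$. For example, if $\delta\le n^{-1/2}$, then
\[
\Delta_n^\star(\delta,d)\asymp n^{-\frac{s(d+2D)}{d(2s+D)}}(\log n)^{-\frac{2s(D-d)}{d(2s+D)}} .
\]
The exponent of $1/n$ decreases strictly from $3s/(2s+d)$ at $D=d$ toward $2s/d$ as $D$ grows. The sample confirms that the support is $d$-dimensional only down to the scale $(n\log n)^{-1/d}$. Below that scale, a valid test must allow for null points spread in all $D$ directions.

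\subsection{Examples}\label{sec:examples}

Suppose that a regression method, fitted on independent data, has mean integrated square error at most $\delta_n\le\gamma$. Markov's inequality and $r_n(\delta_n/\gamma,d)\le r_n(\delta_n,d)/\gamma$ show that our test has separation $Cr_n(\delta_n,d)$, with failure probability $2\gamma$.
\begin{itemize}
\item \textbf{Few relevant features.} Let $m$ depend on $q<d$ coordinates and let $\delta_n\asymp n^{-2s/(2s+q)}$. The separation is then of order $\delta_n$ if $q\ge\max(d/2,\,d-2s)$. It is polynomially below the pointwise rate for every $q<d$.
\item \textbf{Additional smoothness.} Let $m$ have smoothness $s'>s$ and let $\delta_n\asymp n^{-2s'/(2s'+d)}$. The separation is of order $\delta_n$ for $s'\le2s$ when $d\le4s$, and for $s'\le sd/(d-2s)$ when $d>4s$.
\item \textbf{Parametric working models.} Let a working model be correct, with $\delta_n\asymp n^{-1}$, and let $d=D$. The separation is of order $\max\{n^{-4s/(4s+D)},n^{-3s/(2s+D)}\}$. If the model is wrong, the test is still valid.
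\end{itemize}

\section{Conclusions}

We have shown that any regression estimate can be turned into a local two-sample test that is valid under the local null, and we have identified the optimal relation between regression error and separation. The relation changes at $d=4s$. Beyond this point, verifying an accurate map can be polynomially harder than estimating it.

The results have three limitations. First, the class $\mathcal M_{s,L}$ used for validity must be specified, although it may be much larger than the class on which the regression method works well. For related impossibility results without such an assumption, see \citet{barber} and Proposition~1 of \citet{reeve}. Second, $\alpha$ and $\beta$ are fixed, and we have not determined the sharp dependence on them. Third, the test is designed to attain the rate, and its constants are too conservative for direct use. A sharper calibration is a natural next step.

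\appendix
\section{Proofs}\label{sec:proofs}

In the upper bounds we analyze the subsamples as if the supply of observations were unlimited. They are then independent Poisson processes. The actual procedure differs only when a Poisson$(n/4)$ variable exceeds $\lfloor n/2\rfloor$, which has probability $o(1)$.

\subsection{Two lemmas}

\begin{lemma}\label{lem:weights}
The weight $W=W_R^i(\ell)$ is $0$ if $N_R^i=0$, is $1$ if $N'>0$, and satisfies $|W|\le2e^{\ell/2}$. Its mean is a function $q_\ell(\lambda_R)$ with
\[
c\min\{1,(1+\ell)\lambda\}\le q_\ell(\lambda)\le2 .
\]
\end{lemma}

\begin{proof}
We use $\mathsf L_0=1$ and two classical facts \citep[(7.21.3) and (5.1.16)]{szego}. For $x,u\ge0$,
\[
|\mathsf L_N(x)|\le e^{x/2},\qquad \sum_{N\ge0}e^{-u}\frac{u^N}{N!}\mathsf L_N(x)=\mathsf J_0(2\sqrt{ux}),
\]
where $\mathsf J_0(y)=\pi^{-1}\int_0^\pi\cos(y\sin v)\,dv$ is the Bessel function. These give the first assertions and the formula $q_\ell(\lambda)=1-e^{-\lambda/2}\mathsf J_0(\sqrt{2\lambda\ell})$. Since $|\mathsf J_0|\le1$, we have $1-e^{-\lambda/2}\le q_\ell(\lambda)\le2$. Moreover $\mathsf J_0(y)<1$ for $y>0$, $\mathsf J_0(y)\to0$ as $y\to\infty$, and $\mathsf J_0(y)=1-y^2/4+O(y^4)$ at zero. Hence $1-\max\{\mathsf J_0(y),0\}\ge c\min(1,y^2)$, which gives $q_\ell(\lambda)\ge c\min(1,\ell\lambda)$.
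\end{proof}

\begin{lemma}\label{lem:cover}
If $\xi_1,\dots,\xi_M$ are i.i.d.\ from any distribution $\mu$, then $\mu(E_\xi)\ge1/4$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
Draw a further point $\xi_0$ from $\mu$. Put $\Phi_i=\Phi(\xi_i)$, $G=\sum_{i=0}^M\Phi_i\Phi_i^\top$ and $l_i=\Phi_i^\top G^+\Phi_i$. Then $\sum_il_i\le p$ and $\Phi_i\Phi_i^\top\preceq l_iG$. If $l_0\le1/2$, it follows that $\Phi_0\Phi_0^\top\preceq G-\Phi_0\Phi_0^\top$, that is, $\xi_0\in E_\xi$. By exchangeability, $\mP(l_0>1/2)\le2p/(M+1)\le1/2$. Thus $\mE\mu(E_\xi)\ge1/2$, and the claim follows because $\mu(E_\xi)\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Write $q=q_\ell$ and define
\[
b_R(\xi)=\mE\{\rho(X)\phi_{\xi,R}(X)\mid R\},\qquad
\Psi_Q(\xi)=\sum_{j=0}^Jw_j\sum_{R\in\mathcal R_j(Q)}P_X(R|Q)\,q(\lambda_R)\,\|b_R(\xi)\|_2^2 .
\]
Let $\overline\Psi_Q$ be the mean of $\Psi_Q(\xi)$ when the anchors are i.i.d.\ from $P_X(\cdot|Q)$.

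\medskip\noindent\textbf{$\bullet$ Part (a).}
Given the numbers of heads and tails in a cube, the observations in it are i.i.d.\ from the conditional distribution. Therefore $\mE Z_R(\xi)=\lambda_Rq(\lambda_R)\|b_R(\xi)\|_2^2$ and $\mE U_Q(\xi)=\lambda_Q\Psi_Q(\xi)$ for fixed $\xi$, and
\begin{equation}\label{eq:mean}
\mE\mT=\sum_QP_X(Q)\,q(\lambda_Q)^M\,\overline\Psi_Q .
\end{equation}
Since $\sum_jw_j\le3$ and $\|b_R(\xi)\|_2^2\le\mE(\rho^2|R)$, we have $0\le\Psi_Q(\xi)\le6\,\mE(\rho^2|Q)\le6$. This proves (a).

\medskip\noindent\textbf{$\bullet$ Part (b).}
For $N\sim\mathrm{Poisson}(\lambda)$ we use
\[
\mE\{I(N>0)/N\}\le\min(1,2/\lambda),\qquad(\lambda+\lambda^2)e^{-\lambda/2}\le C\min(1,\lambda).
\]
Fix $\xi$ and $R$, drop them from the notation, and write $Z=W\langle S,A\rangle$. Here $S$ is the sum over $\mD_0$ and $A$ is the average over $\mD_1$. The event $N'=0$ for $\mD_1$ has probability $e^{-\lambda/2}$ and is independent of $\mD_0$. Since $|Z|\le2e^{\ell/2}N^0$, this event contributes at most $Ce^\ell\min(1,\lambda)$ to $\mE(Z-\lambda\|b\|_2^2)^2$. On its complement $W=1$ and
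\[
Z-\lambda\|b\|_2^2=\langle S-\lambda b,A\rangle+\lambda\langle b,A-b\rangle .
\]
Given $\mD_1$, the first term has mean zero and variance at most $\lambda\|A\|_2^2$. Given the counts, $A$ has mean $b$ and $\mE\|A-b\|_2^2\le1/N^1$. So the complement contributes at most
\[
\lambda\|b\|_2^2+(\lambda+\lambda^2\|b\|_2^2)\min(1,2/\lambda)\le3\lambda\|b\|_2^2+2\min(1,\lambda).
\]
As $q(\lambda)\ge c$ for $\lambda\ge1$, we obtain $\Var Z\le C\,\mE Z+Ce^\ell\min(1,\lambda)$.

Let $\mu_Q=\sum_{R\in\mathcal R_J(Q)}\min(1,\lambda_R)$. Then $\min(1,\lambda_Q)\le\mu_Q\le\lambda_Q$, and the corresponding sum at each coarser level is at most $\mu_Q$. The variables $Z_R(\xi)$ at one level are independent. Applying the Cauchy--Schwarz inequality across levels gives
\begin{equation}\label{eq:varU}
\Var\,U_Q(\xi)\le C\lambda_Q\Psi_Q(\xi)+Ce^\ell\mu_Q .
\end{equation}

Now write $\lambda=\lambda_Q$. Condition on the head and tail counts of $\mD_2,\dots,\mD_{M+1}$ in $Q$, and suppose that every $N_Q^i$, $2\le i\le M+1$, is positive. Two randomly chosen anchor tuples share an observation with probability at most $\sum_i1/N_Q^i$. Otherwise they are independent, and in any case $\mE\Psi_Q(\xi)^2\le6\overline\Psi_Q$. The law of total variance and \eqref{eq:varU} therefore give
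\[
\mE\{(\overline U_Q-\lambda\overline\Psi_Q)^2\mid\text{counts}\}\le C\lambda\overline\Psi_Q+Ce^\ell\mu_Q+6\lambda^2\overline\Psi_Q\sum_{i=2}^{M+1}1/N_Q^i .
\]
In particular $\mE(\overline U_Q^2\mid\text{counts})\le Ce^\ell(\lambda+\lambda^2)$. This last bound also holds if some $N_Q^i$ is zero.

Let $V_Q$ be the summand in \eqref{eq:stat}. If each anchor subsample has a head in $Q$, then $V_Q=\overline U_Q$. The complementary event has probability at most $Me^{-\lambda/2}$, and on it $V_Q^2\le4^Me^{M\ell}\overline U_Q^2$. Consequently
\[
\Var V_Q\le\mE(V_Q-\lambda\overline\Psi_Q)^2\le C\lambda\overline\Psi_Q+Ce^{(M+1)\ell}\mu_Q\le C\,\mE V_Q+Ce^{(M+1)\ell}\mu_Q .
\]
The last step uses $q(\lambda)\ge c$ if $\lambda\ge1$, and $\lambda\overline\Psi_Q\le6\mu_Q$ otherwise. The $V_Q$ are independent, so (b) follows by summation.

\medskip\noindent\textbf{$\bullet$ Part (c).}
Suppose that $P_X(|\rho|>t)>\tau$ and $t\ge C_1h_2^s$, where $C_1$ is chosen below. Let $\Omega$ be the union of the cubes of $\mQ(h_1)$ that are not $\ell'$-light. Call $Q\in\mQ(h_0)$ \emph{good} if it is not $\ell$-light and $P_X(\Omega\cap\{|\rho|>t\}\mid Q)\ge\tau/4$. The part of $\{|\rho|>t\}$ outside the good cubes has mass at most $3\tau/4$. Hence the good cubes have total mass at least $\tau/4$.

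Fix a good cube $Q$. Since $\sum_{i\ge0}(i+1)^{-2}<2$, there is an integer $i\ge0$ such that
\[
B=Q\cap\Omega\cap\{2^it<|\rho|\le2^{i+1}t\}\quad\text{satisfies}\quad u:=P_X(B|Q)\ge\frac{\tau}{8(i+1)^2}.
\]
Draw the anchors from $P_X(\cdot|Q)$. By Lemma~\ref{lem:cover}, with probability at least $u^M/3$ they all lie in $B$ and $P_X(E_\xi|B)\ge1/4$. Fix such a $\xi$. Then
\begin{equation}\label{eq:alow}
a^2:=\mE\{\rho^2I(X\in E_\xi\cap\Omega)\mid Q\}\ge4^it^2u/4\ge\tau t^2/32 .
\end{equation}
Let $p_Q$ be a Taylor polynomial of $m$ on $Q$, and let $p_j$ be the piecewise Taylor polynomial on $\mathcal R_j(Q)$. Decompose
\begin{equation}\label{eq:tele}
\rho=(p_Q-\hm)+(p_0-p_Q)+\sum_{j=1}^J(p_j-p_{j-1})+(m-p_J).
\end{equation}
The first term equals $v^\top\Phi$ for some vector $v$. On $E_\xi$ it equals $(G_\xi^{1/2}v)^\top(G_\xi^+)^{1/2}\Phi$, and
\[
\|G_\xi^{1/2}v\|_2^2=\sum_{l=1}^M\{p_Q(\xi_l)-\hm(\xi_l)\}^2\le M(2^{i+1}t+Ch_0^s)^2 .
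\]
By equivalence of norms, a polynomial of degree at most $s_0$ on $R$ is a linear combination of the entries of $\chi_R$ whose coefficient vector has norm at most $C$ times the supremum norm on $R$. This applies to $p_0-p_Q$, with supremum norm at most $Ch_0^s$, and to $p_j-p_{j-1}$, with supremum norm at most $C(2^{-j}h_1)^s$. Multiply \eqref{eq:tele} by $\rho I(X\in E_\xi\cap\Omega)$ and integrate with respect to $P_X(\cdot|Q)$. This yields
\begin{equation}\label{eq:aup}
a^2\le C(2^it+h_0^s)S_0+C\sum_{j=1}^J(2^{-j}h_1)^sS_j+Ch_2^sa,\qquad
S_j=\sum_{R\in\mathcal R_j(Q),\,R\subset\Omega}P_X(R|Q)\|b_R(\xi)\|_2 .
\end{equation}
By \eqref{eq:alow}, the last term is at most $a^2/2$ once $C_1$ is large.

The set $Q\cap\Omega$ contains at most $(1+\ell')\lambda_Q$ cubes of side $h_1$. Lemma~\ref{lem:weights} then gives
\[
\sum_{R\in\mathcal R_j(Q),\,R\subset\Omega}\frac{P_X(R|Q)}{q(\lambda_R)}
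\le C\sum_{R\in\mathcal R_j(Q),\,R\subset\Omega}\Big\{P_X(R|Q)+\frac1{(1+\ell)\lambda_Q}\Big\}\le C\kappa2^{jD}.
\]
So $S_j^2\le C\kappa2^{jD}\Psi_Q(\xi)/w_j$ by the Cauchy--Schwarz inequality. If $J\ge1$, then $D>2s$, and
\[
\sum_{j=1}^J(2^{-j}h_1)^s2^{jD/2}(J+1-j)=h_2^s2^{JD/2}\sum_{l=0}^{J-1}(l+1)2^{-l(D/2-s)}\le Ch_2^s2^{JD/2}.
\]
With $H=h_0^s+h_2^s2^{JD/2}$, inequality \eqref{eq:aup} becomes $a^2\le C2^i(t+H)\{\kappa\Psi_Q(\xi)\}^{1/2}$. Combining this with \eqref{eq:alow} and averaging over the anchors,
\[
\overline\Psi_Q\ge c\,4^iu^{M+2}\frac{t^4}{\kappa(t+H)^2}\ge c\,\frac{t^4}{\kappa(t+H)^2},
\]
because $\inf_{i\ge0}4^i(i+1)^{-2M-4}>0$. Good cubes have $q(\lambda_Q)\ge c$, so \eqref{eq:mean} gives $t^2\le C(t+H)(\kappa\,\mE\mT)^{1/2}$. It follows that
\[
t^2\le C\big\{\kappa\,\mE\mT+H(\kappa\,\mE\mT)^{1/2}\big\}\le C\big\{h_2^{2s}+\kappa2^{JD}\mE\mT+h_0^s(\kappa\,\mE\mT)^{1/2}\big\}.
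\]
Taking the constant in (c) larger than both this constant and $C_1^2$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:radius}}

\noindent\textbf{$\bullet$ The choice of side lengths.}
Let $K(h,\ell)=\sum_{R\in\mQ(h)}q_\ell(\lambda_R)$. By Lemma~\ref{lem:weights}, the sum $\sum_RW_R^{M+2}(\ell)$ has mean $K(h,\ell)$ and variance at most $4e^\ell\sum_R\min(1,\lambda_R)\le Ce^\ell K(h,\ell)$. It deviates from its mean by more than $K(h,\ell)/2+e^\ell\log^3n$ with probability at most $C/\log^3n$. There are $O(\log^2n)$ pairs $(h,\ell)$. So with probability $1-o(1)$, all of them satisfy
\begin{equation}\label{eq:K}
K(h,\ell)\le\overline K(h,\ell)\le3K(h,\ell)+4e^\ell\log^3n .
\end{equation}
Condition on a realization of $\mD_{M+2}$ for which \eqref{eq:K} holds. All configurations are then fixed, and $h=1$ is admissible for large $n$. If $h$ is $\ell$-admissible, the $\ell$-light cubes of $\mQ(h)$ have total mass at most $CK(h,\ell)/\{n(1+\ell)\}\le Cc_\star$. Choose $c_\star$ so that this is at most $\tau/4$. An $\ell_{\max}$-light cube is also $\ell$-light. Hence Proposition~\ref{prop}(c) applies to every configuration, with $\ell'=0$ in step (2) and $\ell'=\ell_{\max}$ in step (3).

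\medskip\noindent\textbf{$\bullet$ Coverage.}
For every configuration, $n\sigma\ge e^\ell$ and Proposition~\ref{prop}(b) gives $\Var\mT\le C(n^{-1}\mE\mT+e^{-\ell}\sigma^2)$. In step (2) this follows from \eqref{eq:K}. In step (3) it follows from $\sum_R\lambda_R=\nu$ and $M\ge2$. By Chebyshev's inequality, for $B\ge1$,
\[
\mP\big(|\mT-\mE\mT|>\tfrac12\mE\mT+B\sigma\big)\le Ce^{-\ell}/B .
\]
Choose $B$ so that these probabilities sum to at most $\gamma/6$. Outside the exceptional events, Proposition~\ref{prop}(a) shows that every configuration satisfies
\begin{equation}\label{eq:sandwich}
c\,\mE\mT\le\overline T\le C(\|\rho\|^2+\sigma).
\end{equation}
For large $C_\star$, part (c) then gives $P_X(|\hm-m|>t)\le\tau$ for every radius in step (4).

For step (5) we use the following result of \citet{forster}. Given $N\ge0$ i.i.d.\ observations with at most $p$ regressors and a response bounded by one, the expected squared loss of their predictor exceeds that of the best linear predictor by at most $Cp/(N+1)$, whatever the distribution. Applying this in each cube, conditionally on its count, gives
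\[
\mE\|\widetilde m-m\|^2\le Ch^{2s}+C\sum_{R\in\mQ(h)}P_X(R)\min(1,1/\lambda_R)\le C\{h^{2s}+\overline K(h,0)/n\}.
\]
By Markov's inequality, $P_X(|\widetilde m-m|>t)>\tau$ has probability at most $C/(\tau C_\star)$, which is at most $\gamma/6$ for large $C_\star$. For large $n$ the total failure probability is at most $\gamma/2$. Otherwise every recorded pair has the required coverage.

\medskip\noindent\textbf{$\bullet$ The size of the radius.}
Let $P_X\in\mathcal P_d$, so that $K(h,\ell)\le2C_0h^{-d}$. Taking $h\asymp n^{-1/(2s+d)}$ in step (5) shows that $(t^\dagger)^2\le Cn^{-2s/(2s+d)}$.

If $d\le4s$, then a side length $h\asymp n^{-2/(4s+d)}$ is $0$-admissible, provided that the implied constant is large enough. The configuration in step (2) therefore has $h_0^{2s}+\sigma\le Cn^{-4s/(4s+d)}$. By \eqref{eq:sandwich}, its radius satisfies $t^2\le C(\delta+n^{-4s/(4s+d)})$.

Suppose now that $d>4s$. Here and in the lower bound, write
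\[
\bar\delta=\delta+n^{-1/2},\quad\kappa_n=\frac{\log n}{\log(e+\sqrt n\,\delta)},\quad v_n=(n\log n)^{-2s/d},\quad x_n=\frac{\kappa_n\bar\delta}{v_n},\quad\omega=\frac{2s}{2s+D}<\frac12,
\]
so that $g_n=v_nx_n^\omega$. Fix $\omega_0\in(2s/d,1/2)$. According as $\delta\ge n^{-\omega_0}$ or not, for large $n$,
\begin{equation}\label{eq:dich}
\text{either}\quad\kappa_n\le C\ \text{ and }\ v_nx_n\le C\delta,\qquad\text{or}\quad x_n\le n^{-c}.
\end{equation}
In step (3), take the smallest $\ell$ with $\sigma\ge\delta$. Then $\ell\le\ell_{\max}$, $\sigma\le e^M\bar\delta$ and $\kappa\le C\kappa_n$. By \eqref{eq:K}, $h(l)\le C\{n(1+l)\}^{-1/d}$ for every $l\le\ell_{\max}$. Hence $h_1^{2s}\le Cv_n$ and $h_0^{2s}\le C\kappa_n^{2s/d}v_n$. The choice of $J$ gives
\[
h_2^{2s}+\kappa2^{JD}\sigma\le C\{\kappa\sigma+(\kappa\sigma h_1^D)^\omega\},
\]
and $\overline T\le C\sigma$ by \eqref{eq:sandwich}. Thus
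\[
t^2\le Cv_n\big(x_n+x_n^\omega+\kappa_n^{s/d}x_n^{1/2}\big).
\]
In the first case of \eqref{eq:dich} this is at most $C(\delta+g_n)$, since $x^{1/2}\le x+x^\omega$. In the second case it is at most $Cg_n$, since $\omega<1/2$ and $\kappa_n\le\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We always have $(t^\dagger)^2\ge C_\star/n$, and we may assume $C_\star\ge4/\gamma$. By Chebyshev's inequality, $|\widehat\pi_1-\pi_1|\le t^\dagger$ with probability at least $1-\gamma/4$. The remaining observations are independent of $\psi_0$. So for large $n$, the fraction in step (3) of Algorithm~\ref{alg:test} is within $\beta/4$ of $P_X(\psi_0\ne0)$ with probability at least $1-\gamma/4$. Assume these two events and the event of Theorem~\ref{thm:radius}.

Outside a set of mass $\tau$, the functions $m^\dagger-\widehat\pi_1$ and $m-\pi_1$ differ by at most $2t^\dagger$. There every claim of $\psi_0$ is correct, and $\psi_0\ne0$ wherever $|m-\pi_1|>4t^\dagger$. Let $\Delta>16(t^\dagger)^2$. If the check in step (3) succeeds, then $P_X(\psi\ne0)\ge\beta/4$, so $\FDP(\psi)\le4\tau/\beta=\alpha$ and $\Miss_\Delta(\psi)\le\tau$. If it fails, then $\FDP(\psi)=0$ and $\Miss_\Delta(\psi)\le3\beta/4+\tau\le\beta$. The bound on $t^\dagger$ in Theorem~\ref{thm:radius} completes the proof. \qed

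\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, $n$ is large and only claims at points with $m(x)=\pi_1$ are counted as false. We prove a separate lower bound for each of the three terms $\min\{\delta,n^{-2s/(2s+d)}\}$, $n^{-4s/(4s+d)}$ and $g_n$.

\medskip\noindent\textbf{$\bullet$ A discrete submodel.}
Take $2k$ points of the grid $\{0,h,\dots,1-h\}^D$ and arrange them in pairs $(x_i^+,x_i^-)$, which we call sites. Fix a smooth function $\varphi:\mathbb R^D\to[0,1]$ supported in $(-1/2,1/2)^D$, with $\varphi(0)=1$. For $\theta\in\mathbb R^k$ let
\[
m_\theta(x)=\frac12+\frac12\sum_{i=1}^k\theta_i\Big\{\varphi\Big(\frac{x-x_i^+}h\Big)-\varphi\Big(\frac{x-x_i^-}h\Big)\Big\}.
\]
The bumps have disjoint supports, so there is a $c_0>0$ such that $m_\theta\in\mathcal M_{s,L}$ whenever $\max_i|\theta_i|\le c_0h^s$. Given weights $\lambda_i\ge0$ with sum $\Lambda>0$, let $P_X(x_i^\pm)=\lambda_i/(2\Lambda)$. Then $\pi_1=1/2$, and $(m_\theta-\pi_1)^2=\theta_i^2/4$ at site $i$. An observation at $x_i^\pm$ is equivalent to three things: the index $i$, the sign $\pm(2Y-1)$, which has mean $\theta_i$, and an independent fair choice of the point within the site.

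For a test $\psi$, let $u_i\in\{0,1/2,1\}$ be the fraction of the two points of site $i$ at which $\psi\ne0$. The \emph{flat grid} is $\{0,h,\dots,1-h\}^d\times\{0\}^{D-d}$. It has $k=h^{-d}/2$ sites, and every distribution on it belongs to $\mathcal P_d$.

\medskip\noindent\textbf{$\bullet$ The term $\min\{\delta,n^{-2s/(2s+d)}\}$.}
Assume $\delta>0$. Use the flat grid with $h\asymp n^{-1/(2s+d)}$ and equal weights. Let $\varepsilon^2=c_1\min\{\delta,n^{-2s/(2s+d)}\}$ with $c_1$ small. Draw independent fair signs $e_i$, and set $\theta_i=\varepsilon(1+e_i)/2$ and $\hm=1/2$. Then $m_\theta\in\mathcal M_{s,L}$ and $\|\hm-m_\theta\|^2\le\delta$.

Suppose that a valid test has power at separation $\varepsilon^2/4$. The fraction of non-null sites tends to $1/2$. So with probability at least $1-2\gamma-o(1)$, the claims at non-null points have mass at least $(1/2-\beta)/2$, and the claims at null points are at most a fraction $\alpha$ of all claims. On this event
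\begin{equation}\label{eq:corr}
\frac1k\sum_{i=1}^ku_ie_i\ge c_2:=(1-2\alpha)(1/2-\beta)/2 .
\end{equation}
If instead the data were drawn with $m=1/2$, independently of $e$, Hoeffding's inequality would bound the probability of \eqref{eq:corr} by $\exp(-kc_2^2/2)$. The Kullback--Leibler divergence of the first joint law from the second is at most $n\varepsilon^2\le Cc_1k$. The data processing inequality gives
\[
\{1-2\gamma-o(1)\}\,kc_2^2/2\le Cc_1k+\log2,
\]
which is false for small $c_1$. Hence $\Delta_n^\star\ge\varepsilon^2/4$.

\medskip\noindent\textbf{$\bullet$ A reduction to two priors.}
Put $\eta=(1-2\gamma)/16$ and $\eta_1=\eta^2/10$. Given $\varepsilon>0$, the regression estimate is now $\hm=m_{(\varepsilon,\dots,\varepsilon)}$. For $j=0,1$, let $\Pi_j$ be a law for $(\lambda,\theta)$ with $\lambda\ge0$ and $0\le\theta\le\varepsilon/\eta_1\le c_0h^s$, and let $\bar\lambda_j=\int\lambda\,d\Pi_j$. Draw the $k$ site parameters independently from $\Pi_j$. At each site, observe the numbers of positive and negative signs as independent counts $N_\pm\sim\mathrm{Poisson}\{\lambda(1\pm\theta)/2\}$. Let $\mathsf p_j$ be the marginal law of $(N_+,N_-)$ at one site.

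\begin{lemma}\label{lem:reduction}
We have $\Delta_n^\star(\delta,d)\ge\varepsilon^2/4$ if the following conditions hold.
\begin{enumerate}
\item[(i)] For $j=0,1$: $k\bar\lambda_j\ge4n$ and $\mE_j|\mE_j(\lambda|N_+,N_-)-\bar\lambda_j|+\{\Var_j(\lambda)/k\}^{1/2}\le\eta^2\bar\lambda_j$.
\item[(ii)] $\int\lambda I(\theta\ne0)\,d\Pi_0\le\eta^2\bar\lambda_0$ and $\int\lambda I(\theta\ne\varepsilon)\,d\Pi_1\le\eta^2\bar\lambda_1$.
\item[(iii)] $\int\lambda(\theta-\varepsilon)^2d\Pi_1\le\eta\delta\bar\lambda_1$, and under $\Pi_1$ we have $P_X\in\mathcal P_d$ with probability at least $1-\eta$.
\item[(iv)] $k\,\chi^2(\mathsf p_0\|\mathsf p_1)\le\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a valid test has power at separation $\varepsilon^2/4$. Using external randomness, turn the counts into a randomly ordered sample and apply the test to its first $n$ observations. Set $\psi=0$ if there are fewer than $n$. Given the parameters, and given that there are at least $n$ observations, the test receives an i.i.d.\ sample from the submodel. Let $\bar u=k^{-1}\sum_iu_i$.

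Given the counts and the external randomness, the $\lambda_i$ are independent. By (i),
\[
\mE_j\Big|\frac1k\sum_iu_i(\lambda_i-\bar\lambda_j)\Big|\le\eta^2\bar\lambda_j,
\]
and the same bound holds with every $u_i$ replaced by $1$. Measure weights in units of $k\bar\lambda_j$. By Markov's inequality, with probability at least $1-3\eta$, the total weight is within $\eta$ of $1$, the weight $\sum_iu_i\lambda_i$ of the claims is within $\eta$ of $\bar u$, and the exceptional sites in (ii) have weight at most $\eta$.

Under $\Pi_1$, excluding three more events of probability at most $\eta$ each ensures that $\|\hm-m_\theta\|^2\le\delta$, that $P_X\in\mathcal P_d$, and that there are at least $n$ observations. If the missed mass is then at most $\beta$, we get $\bar u\ge1-3\eta-\beta(1+\eta)\ge1/4$. Hence $\mP_1(\bar u\ge1/4)\ge1-\gamma-6\eta$.

Under $\Pi_0$, on the event above, $\bar u\ge1/4$ implies $\FDP\ge1-\eta/(1/4-\eta)>\alpha$. Hence $\mP_0(\bar u\ge1/4)\le\gamma+3\eta$. By (iv), the two laws of the counts are within $\eta$ in total variation. Therefore $1-2\gamma\le10\eta$, which contradicts the choice of $\eta$.
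\end{proof}

From now on write $\theta=\varepsilon(1+\zeta)$ and describe priors in the coordinates $(\lambda,\zeta)$. We denote the point mass at $z$ by $[z]$. The law
\[
F=(1-\eta_1)[-1]+\eta_1[\eta_1^{-1}-1]
\]
has mean zero, and $\zeta\sim F$ makes a site null with probability $1-\eta_1$.

\medskip\noindent\textbf{$\bullet$ The term $n^{-4s/(4s+d)}$.}
Use the flat grid with $h\asymp n^{-2/(4s+d)}$. Let $\varepsilon^2=c_1n^{-4s/(4s+d)}$ and $\lambda_*=4n/k$, and take $\Pi_0=[\lambda_*]\otimes F$ and $\Pi_1=[\lambda_*]\otimes[0]$. Conditions (i)--(iii) are immediate. For independent $\zeta,\zeta'\sim F$, the Poisson likelihood ratio and Hoeffding's lemma give
\[
1+\chi^2(\mathsf p_0\|\mathsf p_1)=\mE\exp\{\lambda_*\varepsilon^2\zeta\zeta'/(1-\varepsilon^2)\}\le\exp(C\lambda_*^2\varepsilon^4).
\]
Since $k\lambda_*^2\varepsilon^4\le Cc_1^2$, both (iv) and $\varepsilon/\eta_1\le c_0h^s$ hold for small $c_1$.

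\medskip\noindent\textbf{$\bullet$ The term $g_n$.}
We need the following extrapolation lemma. Let $\eta_2=(\eta_1/400)^2$.

\begin{lemma}\label{lem:extra}
Let $\ell\ge1$ and $0\le\lambda_*\le\eta_2/\ell$. There are finitely many nodes $y_i\in[\eta_2/\ell,2\ell]$ and real weights $a_i$ such that $\sum_ia_i=1$, $\sum_i|a_i|\le1+\eta_1$, and
\[
\Big|e^{\lambda_*z}-\sum_ia_ie^{y_iz}\Big|\le3e^{-\ell}\qquad\text{for all complex } z\text{ with }|z|\le5 .
\]
\end{lemma}

\begin{proof}
Let $l=\lceil80\ell\rceil$. Take as nodes the $l+1$ extreme points of the Chebyshev polynomial $T_l$, rescaled to $[\eta_2/\ell,\eta_2/\ell+\ell]$. Let $a_i$ be the Lagrange basis polynomials evaluated at $\lambda_*$. These weights reproduce polynomials of degree at most $l$. If $\lambda_*$ is the left endpoint there is nothing to prove. Otherwise the $a_i$ alternate in sign, as do the values of $T_l$ at the nodes. Hence
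\[
\sum_i|a_i|\le T_l(1+2\eta_2/\ell^2)\le\exp(2l\sqrt{\eta_2}/\ell)\le\exp(162\sqrt{\eta_2})\le1+\eta_1,
\]
where we used $T_l(1+x)\le e^{l\sqrt{2x}}$. For $0\le y\le2\ell$, the Taylor polynomial of degree $l$ of $y\mapsto e^{yz}$ has error at most $\sum_{j>l}(10e\ell/j)^j\le\sum_{j>l}e^{-j}\le e^{-\ell}$. The claim follows.
\end{proof}

We may assume that $d>4s$ and $g_n\ge\delta$, since otherwise the two preceding bounds already prove the theorem. Then \eqref{eq:dich} implies $x_n\le C$. Put $\varepsilon^2=c_1g_n$ and $\ell=\log(e+\sqrt n\,\delta)$. For large $n$ we have $\varepsilon\le n^{-s/d}$ and $\ell\le\log n$. Fix an integer $r_0$ with $(r_0-1)s/d\ge12$.

\emph{Step 1: the priors.} Let $0<\lambda_*\le\eta_2/\log n$; its value is set in Step 2. Apply Lemma~\ref{lem:extra} with $\log n$ to obtain $(a_i',y_i')$, and with $\ell$ to obtain $(a_i,y_i)$. By inverting a fixed Vandermonde matrix, we find signed measures $F_i$ on $\{0,1/r_0,\dots,1\}$ with
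\[
\int dF_i=\int\zeta\,dF_i=0,\qquad\int\zeta^rdF_i=(\lambda_*/y_i)^r\int\zeta^rdF\quad(2\le r\le r_0).
\]
Since $\lambda_*\le y_i$, the total variation of $F_i$ is at most $C(\lambda_*/y_i)^2$. Define
\[
\Gamma_1=\sum_ia_i'\frac{\lambda_*}{y_i'}[y_i']\otimes[0],\qquad
\Gamma_2=I(\delta\ge n^{-1/2})\sum_ia_i[y_i]\otimes F_i,\qquad
\Xi=\eta_1\lambda_*\,\mathrm{Exp}(1)\otimes[0].
\]
Here $\Gamma_1$ imitates the counts produced by sites of weight $\lambda_*$, $\Gamma_2$ imitates the dependence among their labels, and $\Xi$ adds noise. With $\Gamma^\pm$ denoting positive and negative parts, set
\[
\Pi_0=\tfrac12\big([\lambda_*]\otimes F+\Gamma_1^-+\Gamma_2^-+\Xi\big),\qquad\Pi_1=\tfrac12\big(\Gamma_1^++\Gamma_2^++\Xi\big)
\]
on $\{\lambda>0\}$, and put the remaining probability at $(\lambda,\zeta)=(0,0)$. The total variations of $\Gamma_1$, $\Gamma_2$ and $\Xi$ sum to at most $C_2\lambda_*\log n$, where $C_2$ depends only on $\eta$ and $r_0$. So the priors are well defined when $\lambda_*\log n$ is small. We also record that
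\begin{equation}\label{eq:G2}
\int\lambda\,d|\Gamma_2|\le C\lambda_*^2\ell .
\end{equation}

\emph{Step 2: the sites.} Let $h'$ be the largest side length with $(h')^{-d}\ge16C_2\,n\log n/\eta$, so that $(h')^{2s}\asymp v_n$. Let $h$ be the smallest side length with $c_0h^s\ge\varepsilon/\eta_1$. Then $(h/h')^{2s}\asymp c_1x_n^\omega$, so $h\le h'$ for small $c_1$. Use the grid
\[
\{0,h,\dots,1-h\}^d\times\{0,h,\dots,h'-h\}^{D-d},
\]
which has $2k=(h')^{-d}(h'/h)^D$ points, and let $\lambda_*=8n/k$. Since $\omega D/(2s)=1-\omega$, we obtain
\begin{equation}\label{eq:small}
\lambda_*\log n\le Cc_1^{D/(2s)}x_n^{1-\omega}\le Cc_1^{D/(2s)},\qquad\lambda_*\varepsilon^2\le Cc_1\bar\delta/\ell,
\end{equation}
with $C$ independent of $c_1\le1$. For small $c_1$ the requirements of Step 1 hold, and the right side of \eqref{eq:G2} is at most $\eta_1\lambda_*$.

\emph{Step 3: conditions (i)--(iii).} Both priors have $\bar\lambda_j\ge\lambda_*/2$, so $k\bar\lambda_j\ge4n$. Since $e^{-\lambda}$ is decreasing, $\mE_j(\lambda|N_+=N_-=0)\le\bar\lambda_j$. A centered variable has mean absolute value equal to twice the mean of its positive part. Therefore
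\[
\mE_j|\mE_j(\lambda|N_+,N_-)-\bar\lambda_j|\le2\int\lambda(1-e^{-\lambda})\,d\Pi_j .
\]
Lemma~\ref{lem:extra} with $z=-1$ gives $\sum_i|a_i'|(1-e^{-y_i'})\le\lambda_*+3/n+\eta_1$. Adding the contributions of the other components, the right side above is at most $\lambda_*(2\lambda_*+3/n+3\eta_1)\le8\eta_1\bar\lambda_j$ for large $n$. Also $\Var_j(\lambda)\le C\lambda_*\log n$, so $\{\Var_j(\lambda)/k\}^{1/2}\le C\bar\lambda_j(\log n/n)^{1/2}$. This proves (i).

Each of the four components of $\Pi_0$ contributes at most $\eta_1\lambda_*/2$ to $\int\lambda I(\theta\ne0)\,d\Pi_0$. Under $\Pi_1$, only $\Gamma_2^+$ has $\theta\ne\varepsilon$. This proves (ii).

The integral in (iii) is zero if $\delta<n^{-1/2}$. Otherwise $\bar\delta\le2\delta$, and \eqref{eq:G2} and \eqref{eq:small} bound it by $C\lambda_*^2\ell\varepsilon^2\le Cc_1\delta\bar\lambda_1$. Under $\Pi_1$ the expected number of atoms is at most $8C_2\,n\log n$. So with probability at least $1-\eta$ the total weight is positive and there are at most $(h')^{-d}$ atoms. On this event $P_X\in\mathcal P_d$. Indeed, for a side length $h''\ge h'$ the whole grid meets $(h'')^{-d}$ cubes, and for $h''<h'$ the number of atoms is at most $(h'')^{-d}$. This proves (iii).

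\emph{Step 4: condition (iv).} The generating function of the counts at a site with parameters $(\lambda,\zeta)$ is
\[
\mE z_+^{N_+}z_-^{N_-}=e^{\lambda z+\lambda\varepsilon\zeta\tilde z},\qquad z=\frac{1+\varepsilon}2z_++\frac{1-\varepsilon}2z_--1,\quad\tilde z=\frac{z_+-z_-}2 .
\]
Let $|z_\pm|\le4$, so that $|z|\le5$ and $|\tilde z|\le4$. Put $f(y)=(e^{yz}-1)/y$. Twice the generating function of $\mathsf p_0-\mathsf p_1$ is the integral of $e^{\lambda z+\lambda\varepsilon\zeta\tilde z}-1$ against $[\lambda_*]\otimes F-\Gamma_1-\Gamma_2$. It equals
\begin{equation}\label{eq:gf}
\lambda_*\Big\{f(\lambda_*)-\sum_ia_i'f(y_i')\Big\}+\sum_{r\ge2}\frac{(\varepsilon\tilde z)^r}{r!}\Big\{\lambda_*^re^{\lambda_*z}\int\zeta^rdF-\int\lambda^r\zeta^re^{\lambda z}\,d\Gamma_2\Big\}.
\end{equation}
Since $f(y)=z\int_0^1e^{yvz}dv$, Lemma~\ref{lem:extra} bounds the modulus of the first term by $15\lambda_*/n$.

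We claim that the series has modulus at most $C\lambda_*^2\varepsilon^2e^{-\ell}$. If $\delta<n^{-1/2}$, this holds because $\Gamma_2=0$ and $\ell\le2$. Otherwise, for $r\le r_0$ the expression in braces is
\[
\lambda_*^r\Big(e^{\lambda_*z}-\sum_ia_ie^{y_iz}\Big)\int\zeta^rdF,
\]
and Lemma~\ref{lem:extra} applies. Using $y_i\le2\ell$ and the bound on the total variation of $F_i$, the terms with $r>r_0$ contribute at most $C\lambda_*^2\varepsilon^2e^{10\ell}(\ell\varepsilon)^{r_0-1}$. Since $e^{11\ell}(\ell\varepsilon)^{r_0-1}\le n^{11}(\log n)^{r_0-1}n^{-12}\to0$, the claim follows.

Thus \eqref{eq:gf} is bounded in modulus by $\varrho=C\lambda_*(n^{-1}+\lambda_*\varepsilon^2e^{-\ell})$. With $N=N_+ + N_-$, Cauchy's estimate gives $|(\mathsf p_0-\mathsf p_1)(N_+,N_-)|\le\varrho\,4^{-N}$. Under $\mathrm{Exp}(1)\otimes[0]$ the total count equals $N$ with probability $2^{-N-1}$, and each split of it has conditional probability at least $4^{-N}$. The component $\Xi$ therefore ensures that $\mathsf p_1(N_+,N_-)\ge\eta_1\lambda_*8^{-N}/4$. Hence
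\[
k\,\chi^2(\mathsf p_0\|\mathsf p_1)\le\frac{Ck\varrho^2}{\lambda_*}\sum_{N\ge0}(N+1)2^{-N}\le Cn\big(n^{-1}+\lambda_*\varepsilon^2e^{-\ell}\big)^2\le C(n^{-1}+c_1^2).
\]
The last step uses \eqref{eq:small} and $\sqrt n\,\bar\delta\le e^\ell$. So (iv) holds for small $c_1$, and Lemma~\ref{lem:reduction} gives $\Delta_n^\star\ge c_1g_n/4$.

The largest of the three lower bounds is at least a constant multiple of $r_n(\delta,d)$. This completes the proof. \qed

\end{document}
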